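# Near-Optimal Classification with Missing and Corrupted Features in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider binary classification when an adversary may delete features of each test instance, subject to a budget. Minimizing the resulting error probability is as hard as agnostically learning halfspaces, and existing algorithms minimize a convex surrogate instead. We show that the hardness disappears if the benchmark faces a slightly larger budget. Fix any constant fraction of the total feature value as the extra budget. Our algorithm then comes within $\epsilon$ of the best linear classifier, and even of the best ReLU network of a fixed size, in time linear in the number of features and polynomial in $1/\epsilon$. The data distribution is arbitrary, and we assume no margin and no bound on the features or weights. The proof rests on a structural fact: when a network withstands deletions, its prediction can be recovered robustly from a constant number of random features. We extend the result to adversarially overwritten features, to sparse benchmarks and to sparse instances, and we show that the extra budget cannot be dispensed with.

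**Keywords** adversarial environment · agnostic learning · deleted features · neural networks

## 1 Introduction

A spam filter or a diagnostic system rarely sees the complete feature vectors on which it was trained. Dekel, Shamir and Xiao [9] model this by giving each feature a value, and letting an adversary zero out any set of features of total value at most $N$, separately for each test instance. The goal is to minimize the probability $\mathcal R_N$ that the adversary can force a mistake. They set this combinatorial problem aside and minimize a hinge loss over linear classifiers with bounded weights. Their guarantees depend on margins and on the scale of the features, and do not compare the learned classifier with the one that makes the fewest mistakes.

There is a good reason for this retreat. With no adversary, the problem is agnostic learning of halfspaces, which is believed to be intractable [8, 22]. A positive budget does not make it easier, and nonlinear classifiers add difficulties of their own.

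In this paper, we show that the original objective becomes tractable after one concession. Normalize the total feature value to $1$ and fix any $\gamma>0$. We give a polynomial-time algorithm whose output $\hat h$ satisfies

$$\mathcal R_N(\hat h)\;\le\;\inf_h \mathcal R_{N+\gamma}(h)+\epsilon \tag{1}$$

under every distribution on $\mathbb R^n\times\{\pm1\}$. The infimum may range over linear classifiers, Boolean functions of a fixed number of halfspaces, or ReLU networks of a fixed size, with arbitrary real weights. The same training procedure protects against an adversary who overwrites features with numbers of its choice. We also obtain polynomial-time algorithms in two settings where the budget is a vanishing fraction of the features. In one, the budget is measured against the size of the benchmark's unknown support. In the other, it is measured against the number of nonzero features in the instance, such as the words of an email.

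It is tempting to estimate the first layer of a network from a random sample of features. This fails, because a few unsampled terms can dominate each sum, and because an arbitrarily small error can cross the decision boundary. We use the sample differently. From it we construct a region that must contain the first-layer output of *some attacked version* of the instance, and we move this region off the decision boundary. If the network withstands the adversary, its value on the region is the correct label. Learning then reduces to many problems of constant dimension.

After a review of related work, Sec. 2 states the main theorem and proves the structural result. Sec. 3 gives the learning algorithm and treats corrupted features. Sec. 4 deals with sparsity, Sec. 5 proves lower bounds, and Sec. 6 concludes.

### 1.1 Related Work

Learning against feature deletion was formulated by Globerson and Roweis [12] and extended to nonuniform values in [9]. Both use convex surrogates. The general theory of robust learning [21, 13] bounds sample complexity but does not provide efficient algorithms.

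The closest computational results assume a geometric margin or tail bounds. Ben-David and Simon [5] compete with the margin error of halfspaces, and Arriaga and Vempala [2] learn concepts with a margin by random projection. Diakonikolas, Kane and Manurangsi [10] study a two-budget guarantee like Eq. (1), for halfspaces on the unit ball under $L_p$ perturbations with $p\ge2$. Chandrasekaran et al. [6] learn concepts of low intrinsic dimension against a benchmark that suffers Gaussian perturbations. They need a bounded or light-tailed distribution, and they evaluate their output on unperturbed data.

Our setting is not a margin assumption in disguise. On the instances $4^i(1,\dots,1)$, every threshold on $i$ is realized by a linear classifier that survives the deletion of half the features. Thresholds have no finite mistake bound, so no feature map gives them all a fixed margin.

Our classifier is a random subspace ensemble [14]. Such ensembles are used against sparse attacks in [20, 16], which certify a trained ensemble but do not compare it with an optimal classifier. Truncated inner products are used for the same purpose in [4], whereas our benchmarks are ordinary networks.

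We borrow several techniques. The core in Sec. 2.2 is related to the multivariate trimmed mean [17] and to the centerpoint theorem. We round by the Shapley–Folkman argument. Lemma 2 builds on Erdős's proof of the Littlewood–Offord inequality [11]. Reweighting with cuttings comes from computational geometry [19], and the random threshold comes from [15].

## 2 Recovering the Label from a Few Features

We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$, and $[\![\cdot]\!]$ denotes an indicator. Running times count arithmetic operations and comparisons on real numbers. Algebraic numbers of bounded degree are handled symbolically, as in [3].

### 2.1 The Deletion Model

Let $\mathcal D$ be any distribution on $\mathbb R^n\times\{\pm1\}$. Feature $j$ has a known value $v_j\ge0$. Write $V(D)=\sum_{j\in D}v_j$ and assume $V([n])=1$. Let $\mathbf x^{-D}$ be $\mathbf x$ with the features in $D$ set to zero. The classifier is not told $D$. Its risk is

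$$\mathcal R_N(h)=\Pr_{(\mathbf x,y)\sim\mathcal D}\big(\exists D:\ V(D)\le N,\ h(\mathbf x^{-D})\ne y\big).$$

The benchmark class $\mathcal H(q,d)$ consists of all classifiers

$$h(\mathbf x)=F\Big(\sum_{j=1}^n x_j\mathbf w_j\Big),\qquad F=g(\operatorname{sign}P_1,\dots,\operatorname{sign}P_q).$$

Here $\mathbf w_j\in\mathbb R^q$, the $P_l$ are polynomials on $\mathbb R^q$ of degree at most $d$, and $g:\{-1,0,1\}^q\to\{\pm1\}$ is arbitrary.

Linear classifiers with a bias lie in $\mathcal H(1,1)$, and Boolean functions of $q$ halfspaces lie in $\mathcal H(q,1)$. ReLU networks with $t$ units lie in $\mathcal H(t2^t,1)$, with one affine function for each unit and each activation pattern.

**Theorem 1** *Fix $q,d\ge1$ and $\gamma\in(0,1)$. There are a constant $c$ and a randomized algorithm with the following property. Given the values, $N\ge0$ and $\epsilon,\delta\in(0,\frac14]$, it draws at most $c\,(\log^2\frac1\epsilon+\log\frac1\delta)/\epsilon^2$ examples from $\mathcal D$ and runs in time $n\,(\frac1\epsilon\log\frac1\delta)^c$. With probability at least $1-\delta$, its output satisfies*

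$$\mathcal R_N(\hat h)\le\inf_{h\in\mathcal H(q,d)}\mathcal R_{N+\gamma}(h)+\epsilon .$$

*The classifier $\hat h$ is deterministic and can be evaluated within the same time bound.*

### 2.2 A Sparse Approximation

Let $R=R(q,d)$ be the constant of Lemma 2 below, and set

$$\eta=1/\lceil20q/\gamma\rceil,\qquad \kappa=3\eta,\qquad\beta=(q+1)\kappa .$$

Let $s$ be the least multiple of $1/\eta$ that is at least $\max\{R/\eta,\ c_0(q/\eta)^3\}$, where $c_0\ge1$ is a large absolute constant. Call feature $j$ *heavy* if $v_j>1/(100s^2)$, and *light* otherwise. Let $H$ be the set of heavy features.

A *block* is a sequence $B=(j_1,\dots,j_s)$ of features, drawn independently with probabilities $v_j$. Let $\Lambda$ be the set of light features in it. The block estimates the value of a set by

$$V_B(D)=V(D\cap H)+\tfrac1s\,\big|\{i: j_i\in D\setminus H\}\big| .$$

Note that $\mathbb E\,V_B(D)=V(D)$.

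Given $h\in\mathcal H(q,d)$, we define a classifier that reads only $H\cup\Lambda$. For an input $\mathbf x$, let $\mathbf a_j=x_j\mathbf w_j$. Let $\boldsymbol\alpha_i=\mathbf a_{j_i}/v_{j_i}$ if $j_i$ is light, and $\boldsymbol\alpha_i=\mathbf 0$ otherwise. For $\mathbf u\in\mathbb R^q$, let $p_{\mathbf u}(t)$ be the fraction of $i\in[s]$ with $\langle\mathbf u,\boldsymbol\alpha_i\rangle>t$, and define

$$U(\mathbf u)=\int_0^\infty\Big([p_{\mathbf u}(t)-\kappa]_+-[p_{-\mathbf u}(t)-\beta]_+\Big)\,dt .$$

This is the mean of the numbers $\langle\mathbf u,\boldsymbol\alpha_i\rangle$ after zeroing the $\kappa s$ largest positive ones and the $\beta s$ most negative ones, or all of them if there are fewer. The *core* of $\mathbf x$ is

$$Z=\{\mathbf z\in\mathbb R^q:\ \langle\mathbf u,\mathbf z\rangle\le U(\mathbf u)\text{ for all }\mathbf u\}.$$

A *box* is a set $K=\{\mathbf a:|\langle\mathbf f_l,\mathbf a\rangle|\le\tau_l,\ l\in[q]\}$ with $\mathbf f_l\in\mathbb R^q$ and $\tau_l\ge0$. A *probe* for $\mathbf x$ is a set

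$$\sum_{j\in H\cup I}\mathbf a_j+\mathbf z+qK ,$$

where $I\subseteq\Lambda$, $\mathbf z\in Z$, and $K$ is a box that contains $\mathbf a_j$ for all but at most $R$ indices $j\in\Lambda$. The *decoder* $f_{B,h}$ outputs $+1$ if $F$ is identically $+1$ on some probe, and $-1$ otherwise. It reads at most $s+100s^2$ features.

**Theorem 2** *Suppose that $h(\mathbf x^{-D})=y$ whenever $V(D)\le N+\gamma$. Then, with probability at least $49/50$ over $B$, we have $f_{B,h}(\mathbf x^{-D})=y$ simultaneously for all $D$ with $V_B(D)\le N+\gamma/2$.*

Two lemmas show that there is always a probe on which $F$ is constant.

**Lemma 1** *The core is nonempty.*

*Proof* Take any directions $\mathbf u_0,\dots,\mathbf u_q$. For each $l$, mark the $\kappa s$ indices with the largest values of $\langle\mathbf u_l,\boldsymbol\alpha_i\rangle$. Let $\mathbf z$ be $1/s$ times the sum of the unmarked $\boldsymbol\alpha_i$. In direction $\mathbf u_l$, this sum omits the $\kappa s$ largest positive terms and at most $\beta s$ negative terms. Hence $\langle\mathbf u_l,\mathbf z\rangle\le U(\mathbf u_l)$ for every $l$. By Helly's theorem, every finite set of constraints is feasible. The constraints for the signed coordinate directions define a compact set, so all constraints are feasible together. □

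**Lemma 2** *There is $R\le(2q)^{2^{O(d)}}$ with the following property. For any finite family of vectors $\mathbf a_j\in\mathbb R^q$ and any $q$ polynomials of degree at most $d$, there are a box $K$ containing all but at most $R$ members of the family, and an index set $I$, such that each polynomial has constant sign on $\sum_{j\in I}\mathbf a_j+qK$.*

The proof is an induction on the degree and appears in Appendix A. It remains to show that every probe contains a point that the adversary can reach.

*Proof of Theorem 2* Throughout, $\mathbf a_j$ denotes the terms of the original instance $\mathbf x$. We condition on two events.

The first is that no light feature is drawn twice. It fails with probability at most $\binom s2/(100s^2)\le1/200$.

The second concerns all sets of the forms

$$\{j\text{ light}:\mathbf a_j\notin K\},\qquad\{j\text{ light}:\mathbf a_j\in K,\ \langle\mathbf u,\mathbf a_j\rangle>tv_j\},$$

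where $K$ is any box. It states that the fraction of draws falling in each such set is within $\eta$ of the set's value. These sets are defined by at most $2q+1$ halfspaces applied to the points $(\mathbf a_j,v_j)\in\mathbb R^{q+1}$, so their VC dimension is $O(q^3)$. By the VC theorem [23], the event fails with probability at most $1/100$ if $c_0$ is large enough.

Fix $D$ with $V_B(D)\le N+\gamma/2$, and any probe $(I,\mathbf z,K)$ for $\mathbf x^{-D}$. Compute $p_{\mathbf u}$ and $U$ from $\mathbf x^{-D}$. Let $s\rho_{\rm in}$ and $s\rho_{\rm out}$ be the numbers of $j\in\Lambda\cap D$ with $\mathbf a_j\in K$ and with $\mathbf a_j\notin K$, respectively. Thus $V_B(D)=V(D\cap H)+\rho_{\rm in}+\rho_{\rm out}$. Define

$$A=\{j\notin H\cup\Lambda:\ v_j>0,\ \mathbf a_j\in K\},\qquad \pi_{\mathbf u}(t)=V\big(\{j\in A:\langle\mathbf u,\mathbf a_j\rangle>tv_j\}\big).$$

We have $V(\Lambda)\le\eta$, and at most $R\le\eta s$ undeleted members of $\Lambda$ have their term outside $K$. The second event therefore gives, for all $\mathbf u$ and all $t>0$,

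$$p_{\mathbf u}(t)\le\pi_{\mathbf u}(t)+3\eta,\qquad \pi_{\mathbf u}(t)\le p_{\mathbf u}(t)+\rho_{\rm in}+\eta, \tag{2}$$

as well as

$$V(\{j\text{ light}:\mathbf a_j\notin K\})\le\rho_{\rm out}+2\eta . \tag{3}$$

Let $\rho=\beta+\rho_{\rm in}+\eta$ and $\Theta=\{\boldsymbol\theta\in[0,1]^A:\sum_jv_j(1-\theta_j)\le\rho\}$. By Eq. (2),

$$\langle\mathbf u,\mathbf z\rangle\le U(\mathbf u)\le\int_0^\infty\Big(\pi_{\mathbf u}(t)-[\pi_{-\mathbf u}(t)-\rho]_+\Big)dt=\max_{\boldsymbol\theta\in\Theta}\Big\langle\mathbf u,\sum_{j\in A}\theta_j\mathbf a_j\Big\rangle .$$

The equality is the greedy solution of a fractional knapsack problem, which spends the budget $\rho$ on the most negative ratios $\langle\mathbf u,\mathbf a_j\rangle/v_j$. Since $\mathbf u$ is arbitrary, the separation theorem shows that $\mathbf z=\sum_j\theta_j\mathbf a_j$ for some $\boldsymbol\theta\in\Theta$.

Choose a vertex of the polytope $\{\boldsymbol\theta\in[0,1]^A:\sum_j\theta_j\mathbf a_j=\mathbf z\}$ that maximizes $\sum_jv_j\theta_j$. It lies in $\Theta$ and has at most $q$ fractional coordinates. Rounding these up gives a set $J\subseteq A$ with

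$$\sum_{j\in J}\mathbf a_j\in\mathbf z+qK,\qquad V(A\setminus J)\le\rho .$$

Let $D^\star$ be the complement of $J\cup((H\cup I)\setminus D)$. Then $\sum_{j\notin D^\star}\mathbf a_j$ lies in the probe. By Eq. (3),

$$V(D^\star)\le V(D\cap H)+V(\Lambda)+(\rho_{\rm out}+2\eta)+\rho\le V_B(D)+(3q+7)\eta\le N+\gamma .$$

Hence $h(\mathbf x^{-D^\star})=y$. We have shown that $F$ takes the value $y$ somewhere on every probe for $\mathbf x^{-D}$.

If $y=-1$, the decoder therefore outputs $-1$. If $y=+1$, take a point $\mathbf z$ of the core, using Lemma 1. Apply Lemma 2 to the terms of $\mathbf x^{-D}$ indexed by $\Lambda$, and to the polynomials $P_l(\sum_{j\in H\setminus D}\mathbf a_j+\mathbf z+\,\cdot\,)$. This gives a probe on which $F$ is constant, and the constant must be $+1$. □

## 3 Solving the Problem with Random Blocks

We now learn decoders from data. In this section, "bounded" and $O(\cdot)$ hide dependence on $q$, $d$ and $\gamma$ only.

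### 3.1 Training a Committee with Cuttings

A decoder on $B$ is specified by $g$ and a real vector $\boldsymbol\omega$, which lists the coefficients of the $P_l$ and the weights $\mathbf w_j$ for $j\in H\cup\Lambda$. Define its loss by

$$\ell_B(f;\mathbf x,y)=[\![\,\exists D:\ V_B(D)\le N+\gamma/2,\ f(\mathbf x^{-D})\ne y\,]\!].$$

**Lemma 3** *The dimension of $\boldsymbol\omega$ is bounded. For fixed $B$, $g$ and $(\mathbf x,y)$, the decoder's output and loss are determined by the signs of at most $M$ polynomials in $\boldsymbol\omega$ of degree at most $M$, where $M$ is bounded. These polynomials can be computed in bounded time.*

*Proof* We can write

$$U(\mathbf u)=\min_{|E|\le\kappa s}\ \max_{|E'|\le\beta s}\ \frac1s\sum_{i\notin E\cup E'}\langle\mathbf u,\boldsymbol\alpha_i\rangle .$$

For fixed $D$ and $I$, the existence of a probe on which $F\equiv+1$ is therefore a first-order formula over the reals. It has bounded size and two blocks of quantifiers, over $O(q^2)$ variables. Only the subsets $D$ and $I$ of $H\cup\Lambda$ matter. The claim follows from quantifier elimination [3]. □

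It follows from the bounds on sign conditions in [3] that the decoders on a block have $m^{O(1)}$ behaviors on $m\ge2$ examples, and that these can be listed in polynomial time.

A single block fails with constant probability, so we use several. Set $\epsilon_0=\epsilon/11$, and let $L$ be the least odd integer that is at least $25\ln(1/\epsilon_0)$. Hoeffding's inequality gives

$$\Pr\big(\mathrm{Binomial}(L,\tfrac1{50})\ge L/6\big)\le e^{-L/25}\le\epsilon_0 . \tag{4}$$

A *committee* consists of blocks $B_1,\dots,B_L$ with one decoder on each, and it predicts by majority. It *fails* on an example if more than $L/3$ of its decoders have loss $1$. Searching all committees takes time $m^{O(L)}$, which is not polynomial in $1/\epsilon$. The next lemma avoids this search.

**Lemma 4** *Given $B_1,\dots,B_L$ and $m$ examples, one can find in time $2^{O(L)}\mathrm{poly}(m)$ a committee whose empirical failure rate is at most*

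$$\min_{h\in\mathcal H(q,d)}\ \frac1m\sum_{i=1}^m\Big[\!\Big[\sum_{t=1}^L\ell_{B_t}(f_{B_t,h};\mathbf x_i,y_i)>L/6\Big]\!\Big]+\epsilon_0 .$$

*Proof* We use the weighted cutting lemma [7, 18]. Fix a dimension and a number $r$. Given finitely many weighted hyperplanes, one can cover the space in polynomial time by a constant number of possibly unbounded simplices, such that the hyperplanes meeting the interior of any one simplex carry at most $1/r$ of the total weight. Call the relatively open faces of the simplices, including their interiors, *cells*. An affine function that does not vanish in the interior of a simplex has constant sign on each of its cells.

Fix a block, a function $g$, and weights on the examples. Map $\boldsymbol\omega$ to its vector of monomials of degree at most $M$. Each example then gives at most $M$ hyperplanes, which inherit its weight. Apply the cutting lemma with $r=100M$. Call an example *uncertain* for a cell if one of its polynomials, viewed as an affine function, has nonconstant sign there. For each cell, the uncertain examples carry at most $1/100$ of the weight. In each cell that contains the image of some $\boldsymbol\omega$, compute one such $\boldsymbol\omega$ as a representative. On examples that are not uncertain, all decoders in the cell have the same loss as the representative.

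Build a tree of depth $L$, starting with unit weights. At a node of depth $t-1$, apply this construction to $B_t$ for every $g$, and create a child for each representative. In each child, double the weights of the examples that are uncertain for its cell. The tree has bounded degree, and each leaf defines a committee. Return the one with the smallest empirical failure rate.

For any $h$, follow the cells that contain its parameters. The total weight at the resulting leaf is at most $1.01^Lm$. The fraction of examples that were uncertain more than $L/6$ times is thus at most $(1.01\cdot2^{-1/6})^L\le e^{-L/10}\le\epsilon_0$. On every other example, the total loss of the representatives exceeds that of the decoders $f_{B_t,h}$ by at most $L/6$. □

### 3.2 Converting Committees to a Robust Classifier

The adversary may be able to delete every feature that one committee reads, so we average many committees. They are trained separately and may fail on different examples, in which case a majority vote could double the error. A tuned threshold avoids this loss.

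**Lemma 5** *Let $\phi:\mathbb R^n\to[0,1]$ and $\xi$ be functions that we can evaluate. Suppose that $|\phi(\mathbf x')-[\![y=1]\!]|\le\xi(\mathbf x,y)$ for every $\mathbf x'$ that the adversary can produce from $\mathbf x$. From $O(\log(1/\delta)/\epsilon_0^2)$ fresh examples one can find $\theta$ such that, with probability at least $1-\delta$, predicting $+1$ exactly when $\phi\ge\theta$ has risk at most $\mathbb E\,\xi+2\epsilon_0$.*

*Proof* A mistake is possible only if $y=+1$ and $\theta>1-\xi$, or $y=-1$ and $\theta\le\xi$. For uniform $\theta\in[0,1]$, this event has probability at most $\mathbb E\,\xi$, so the same holds for some fixed $\theta$. As $\theta$ varies, these events form a class of constant VC dimension. Minimize their empirical frequency. □

*Proof of Theorem 1* Draw $T=\Theta((n+\log\frac1\delta)/\epsilon_0^2)$ independent tuples of $L$ independent blocks. Using Lemma 4, train a committee on each tuple, always with the same $m$ examples. Let $\phi(\mathbf x)$ be the fraction of committees that predict $+1$, and let $\xi_0(\mathbf x,y)$ be the fraction that fail. Each of the five probabilistic steps below holds with probability at least $1-\delta/5$, for suitable constants in $T$ and $m$.

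We first bound the adversary's influence. Say that $D$ *overloads* a block if $V_B(D)>N+\gamma/2$, and a committee if it overloads at least $L/6$ of its blocks. A fixed $D$ with $V(D)\le N$ overloads a random block with probability at most $e^{-s\gamma^2/2}\le1/50$. By Eq. (4), it overloads a random committee with probability at most $\epsilon_0$. By Hoeffding's inequality and a union bound over $2^n$ sets, every such $D$ overloads at most a $2\epsilon_0$ fraction of the committees.

If a committee neither fails nor is overloaded, fewer than $L/3+L/6$ of its decoders err on $\mathbf x^{-D}$, so its prediction is correct. Thus Lemma 5 applies with $\xi=\xi_0+2\epsilon_0$.

Next we bound $\mathbb E\,\xi_0$. Let $\mathrm{OPT}$ be the infimum in the theorem, and fix $h$ with $\mathcal R_{N+\gamma}(h)\le\mathrm{OPT}+\epsilon_0$. By Thm. 2 and Eq. (4), the indicator in Lemma 4 has expectation at most $\mathrm{OPT}+2\epsilon_0$ over a random tuple and a random example. Apply Hoeffding's inequality over the tuples, and then over the examples. The average of this indicator over both is at most $\mathrm{OPT}+4\epsilon_0$. By Lemma 4, the empirical mean of $\xi_0$ is at most $\mathrm{OPT}+5\epsilon_0$.

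For tuple $k$, let $\Delta_k$ be the largest gap between the true and empirical failure rates of a committee on that tuple. These committees have $m^{O(L)}$ behaviors on $m$ examples. Hence $\mathbb E\,\Delta_k=O(\sqrt{L\log m/m})\le\epsilon_0$ for $m$ of the stated order. Replacing one example changes $\frac1T\sum_k\Delta_k$ by at most $1/m$. By McDiarmid's inequality, this average is at most $2\epsilon_0$. No union bound over the tuples is needed.

We conclude that $\mathbb E\,\xi_0\le\mathrm{OPT}+7\epsilon_0$, and Lemma 5 gives risk at most $\mathrm{OPT}+11\epsilon_0$. The running time is $T\,2^{O(L)}\mathrm{poly}(m)$, as claimed. □

For fixed $q$ and $d$, the bounds of [3] make the dimension of $\boldsymbol\omega$ and $\log M$ polynomial in $1/\gamma$. Replacing Lemma 4 by exhaustive search therefore gives the alternative running time $n\exp(\mathrm{poly}(1/\gamma,\log(1/\epsilon)))$ for constant $\delta$.

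### 3.3 Adversarially Corrupted Features

In [9], corrupted features are replaced by bounded, zero-mean random noise. We let the adversary choose the replacements. Let $\mathcal R_{N_1,N_2}$ be the risk when it may delete a set $D$ with $V(D)\le N_1$ and arbitrarily overwrite a set $E$ with $V(E)\le N_2$.

**Theorem 3** *Within the sample and time bounds of Thm. 1, one can find $\hat h$ such that, with probability at least $1-\delta$,*

$$\mathcal R_{N_1,N_2}(\hat h)\le\inf_{h\in\mathcal H(q,d)}\mathcal R_{N_1+2N_2+\gamma}(h)+\epsilon .$$

*Proof* Train with $N=N_1+2N_2$. Call $E$ *small* for a block if $V_B(E)\le N_2+\gamma/6$. At classification time, replace each decoder $f$ by the following rule. On input $\mathbf x'$, output $+1$ exactly when there is a small $E_1$ such that $f((\mathbf x')^{-(E_1\cup E_2)})=+1$ for every small $E_2$.

Suppose that $f$ has loss $0$ on $(\mathbf x,y)$, that $V_B(D)\le N_1+\gamma/6$, and that $E$ is small. For every small $E'$, zeroing $E\cup E'$ in $\mathbf x'$ gives $\mathbf x^{-(D\cup E\cup E')}$, on which $f$ outputs $y$. Taking $E_1=E$ when $y=+1$, and $E_2=E$ when $y=-1$, shows that the new rule outputs $y$.

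A fixed pair $(D,E)$ violates one of the two conditions on $V_B$ with probability at most $2e^{-s\gamma^2/18}\le1/50$. Use this as the definition of overloading a block, and repeat the proof of Thm. 1 with a union bound over $4^n$ pairs. □

The factor $2$ cannot be reduced. Take equal values, even $n$, uniform $y$ and $\mathbf x=(y,\dots,y)$. A linear classifier has $\mathcal R_N=0$ for every $N<1$, yet overwriting half the features makes the two classes indistinguishable.

## 4 Sparse Classifiers and Sparse Instances

Thm. 1 says little when an extra budget of $\gamma$ suffices to delete all the relevant features, or all the nonzero features of an instance. We now treat both situations for features of equal value. In this section, the subscript of $\mathcal R$ is the *number* of features that may be deleted, and $\|\mathbf x\|_0$ is the number of nonzero features of the original instance.

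**Theorem 4** *Fix $q,d,\gamma,\epsilon,\delta$, and let $0\le\nu\le1-\gamma$. Each of the following guarantees can be attained with probability at least $1-\delta$ in time $n^{O(1)}$.*

*(a) For any given $k\le n$, using $O(\log n)$ examples,*

$$\mathcal R_{\nu k}(\hat h)\le\inf_h\mathcal R_{(\nu+\gamma)k}(h)+\epsilon,$$

*where $h$ ranges over the members of $\mathcal H(q,d)$ with at most $k$ nonzero vectors $\mathbf w_j$. The constants do not depend on $k$.*

*(b) Using $n^{O(1)}$ examples,*

$$\mathcal R_{\nu\|\mathbf x\|_0}(\hat h)\le\inf_{h\in\mathcal H(q,d)}\mathcal R_{(\nu+\gamma)\|\mathbf x\|_0}(h)+\epsilon .$$

*Proof* In both parts we obtain an excess risk of $O(\epsilon_0)$, which suffices after rescaling.

We begin with claim (a). If $k<100s^2$, enumerate the supports and minimize the empirical risk exactly on each, which is a problem of bounded dimension. Otherwise, give every feature the value $1/k$, so that none is heavy. This defines $V_B$ and the decoders for every $B\in[n]^s$. Train a committee on each of the $n^{sL}$ tuples of blocks. With $O(\log n)$ examples, all empirical failure rates are within $\epsilon_0$ of the true ones.

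Now solve a linear program for a distribution $\mu$ on $[n]^{sL}$. It minimizes the average empirical failure rate, subject to the following constraints: for each set $Q\subseteq[sL]$ of positions, every assignment of features to $Q$ has probability at most $k^{-|Q|}$. Let $S$ be a set of size $k$ containing the support of a near-optimal $h$. The uniform distribution on $S^{sL}$ is feasible. Applying Thm. 2 to the features in $S$, followed by Eq. (4) and Lemma 4, bounds the optimum by the empirical risk of $h$ plus $2\epsilon_0$.

Let $|D|\le\nu k$. Under any feasible $\mu$, all positions in $Q$ fall in $D$ with probability at most $\nu^{|Q|}$. Let $X$ count how many of $t$ given positions fall in $D$. Expanding $e^{\lambda X}$ as a product gives $\mathbb E\,e^{\lambda X}\le(1+\nu(e^\lambda-1))^t$ for $\lambda\ge0$. Hence $X$ obeys Hoeffding's upper-tail bound. The probability that $D$ overloads a committee, with $N=\nu$, is therefore at most $2^Le^{-\gamma^2sL/12}\le\epsilon_0$. Apply Lemma 5 to the $\mu$-weighted vote.

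We turn to claim (b). To an observed support $J$ we attach a random *window* with a class of classifiers.

- If $|J|<100s^2$, the window is $J$, and its class is $\mathcal H(q,d)$ restricted to $J$.
- Otherwise, the window consists of the number $|J|$ and a uniform tuple in $J^{sL}$. Its class consists of the committees on this tuple, with feature values $1/|J|$.

There are $n^{O(1)}$ windows, and we learn a mixture of classifiers for each. Let $\phi(\mathbf x')$ be the probability of the output $+1$ when we draw a window for the support of $\mathbf x'$ and then a classifier from its mixture. Let $e(J;\mathbf x,y)$ be the probability of an error when $\mathbf x$ is restricted to $J$. Let $\xi(\mathbf x,y)$ be the maximum of $e$ over subsets $J$ of the support of $\mathbf x$ with $|J|\ge(1-\nu)\|\mathbf x\|_0$. Windows read only undeleted features, so $\xi$ depends only on the outputs of the classifiers on the original instance.

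Suppose that $h$ withstands $(\nu+\gamma)\|\mathbf x\|_0$ deletions on an example. On each such restriction, it withstands $\gamma|J|$ further deletions. By Thm. 2 with $N=0$ and Eq. (4), the classifiers derived from $h$ give $\xi\le\epsilon_0$ on that example. It thus suffices to minimize $\mathbb E\,\xi$ approximately.

For each window, list one classifier for each behavior on the sample. The empirical mean of $\xi$ is convex in the polynomially many mixture weights, since each $e(J;\mathbf x,y)$ is linear in them. To maximize over $J$, we use the following case of the theorem of Arora, Karger and Karpinski [1] on smooth polynomial programs. Fix $t$ and $\epsilon'>0$. Given an array in $[0,1]^{[k]^t}$ and a size $k'$, one can deterministically find in polynomial time a set $J$ of size $k'\pm\epsilon'k$ whose sum over $J^t$ is at least the optimum for size $k'$, minus $\epsilon'k^t$.

Apply this with $t=sL$, $k=\|\mathbf x\|_0$ and each admissible $k'\ge100s^2$, and then correct the size of $J$. Smaller sets are enumerated. Since $k'\ge\gamma k$, the error in $e$ is $O(t\epsilon'/\gamma^t)$, which we make at most $\epsilon_0$. We obtain $\epsilon_0$-subgradients, so the projected subgradient method minimizes the empirical mean of $\xi$ to within $2\epsilon_0$ in polynomial time.

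Finally, on any $2m$ examples, each mixture is uniformly within $\epsilon_0/10$ of an average of $O(\log m)$ classifiers, by sampling. The functions $\xi$ therefore have a uniform cover at this scale whose size has logarithm $n^{O(1)}\log^2m$. Uniform convergence [23] holds with $m=n^{O(1)}$. Apply Lemma 5, using the computed approximation of $\xi$ plus $\epsilon_0$ as the upper bound. □

## 5 Lower Bounds

Thm. 1 uses an extra budget, and its output is nonlinear even when the benchmark is linear. Neither can be avoided in a theorem with its time and sample bounds.

**Theorem 5**

*(a) Let $0<N<1$, $\gamma\ge0$ and $k\gamma<1-N$. An algorithm that attains Eq. (1) against linear classifiers on $k+1$ features, for arbitrary values, yields an agnostic learner for halfspaces in $\mathbb R^k$ with the same sample size and essentially the same running time.*

*(b) Let $n$ be divisible by $4$, let the values be equal, and let $N=1/4$. For every learner that sees at most $n/4$ examples and outputs a linear classifier, there is a distribution on which its expected risk is at least $1/12$, while some linear classifier has $\mathcal R_{3/8}=0$.*

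*Proof* For claim (a), add to each training example a feature $x_0=y$ of value $N$, and give each original feature the value $(1-N)/k>\gamma$. An adversary with budget $N+\gamma$ either leaves $x_0$ intact or deletes nothing else. Take any halfspace on $\mathbb R^k$ and give $x_0$ the weight $\lambda$. As $\lambda\to\infty$, the risk $\mathcal R_{N+\gamma}$ of this classifier tends to the ordinary error of the halfspace. Conversely, $\mathbf x\mapsto\hat h(0,\mathbf x)$ has ordinary error at most $\mathcal R_N(\hat h)$.

For claim (b), choose a uniformly random set $S$ of $n/2$ features. An example has a uniform label $y$ and $\mathbf x=y\mathbf z$, where $\mathbf z$ is the all-ones vector with one uniformly random coordinate outside $S$ replaced by $-n$. The sign of $\sum_{j\in S}x_j$ has $\mathcal R_{3/8}=0$.

Let $\mathbf w$ be the learned weight vector, and let $Q$ index its $n/4$ largest entries. Suppose that the replaced coordinate is $j\in Q$. The adversary deletes $Q\setminus\{j\}$ if $w_j>0$, and deletes $Q$ otherwise. In both cases the remaining vector $\mathbf z'$ has $\langle\mathbf w,\mathbf z'\rangle\le0$. Whatever the bias, one of $(\mathbf z',+1)$ and $(-\mathbf z',-1)$ is misclassified. The risk is therefore at least $|Q\setminus S|/n$.

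The sample reveals $u\le n/4$ features outside $S$. Given the sample, every feature lies outside $S$ with probability at least $(n/2-u)/(n-u)\ge1/3$. The expected risk is thus at least $1/12$ on average over $S$, and hence for some $S$. □

Polynomial-time agnostic learning of halfspaces is impossible, even with unrestricted output, under the random XOR refutation assumption of [8] or the lattice assumptions of [22]. Under either one, claim (a) rules out $\gamma=0$ in Thm. 1. It also rules out a running time polynomial in $n$, $1/\epsilon$ and $1/\gamma$ together.

## 6 Discussion

We showed that the adversarial error probability of [9] can be minimized in polynomial time, up to any fixed slack in the budget. This holds under every distribution and for classes that are believed intractable in the ordinary agnostic model. Resistance to deletion plays the computational role usually played by a margin, without any reference to a norm.

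Dekel, Shamir and Xiao close by pointing to a tension between robustness and sparsity. Thm. 2 shows that the tension concerns the *number* of tolerated deletions and not their *fraction*: a constant number of features retains almost the same fraction. Density is needed only to spread the adversary's budget over many such sparse classifiers.

Our constants are far too large for practice, and we report no experiments. We do not know the optimal dependence on $\gamma$ or on the size of the network. Lemma 2 also relies on polynomial decision boundaries, and we do not know whether Thm. 2 extends to activations such as the sigmoid.

## A Proof of Lemma 2

We peel the family into layers $S_1,S_2,\dots$. Layer $S_i$ is a basis of the span of the remaining vectors, chosen among them to have maximum volume. It is empty if that span is $\{\mathbf 0\}$. Let

$$K_i=\Big\{\sum_{\mathbf a\in S_i}\lambda_{\mathbf a}\mathbf a:\ |\lambda_{\mathbf a}|\le1\Big\}.$$

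Completing $S_i$ to a basis of $\mathbb R^q$ and taking the dual basis shows that $K_i$ is a box. By Cramer's rule and maximality, every vector outside $S_1,\dots,S_{i-1}$ lies in $K_i$. In particular, $K_j\subseteq qK_i$ for $j\ge i$.

Include each vector independently with probability $1/2$, and let $\mathbf Y_t$ be the sum of the included vectors from the first $t$ layers. Call a polynomial *stable* on a set if it vanishes identically there, or if its values there have one nonzero sign and are within a factor $2$ of each other.

*Claim.* For all integers $d\ge0$ and $C\ge1$ and all $\zeta\in(0,1)$, there is $t=t(d,C,\zeta)$, depending also on $q$, such that any given polynomial $P$ of degree at most $d$ is stable on $\mathbf Y_t+CK_t$ with probability at least $1-\zeta$.

For $d=0$, take $t=1$. For $d\ge1$, set

$$r=\big\lceil(48q^2C/\zeta)^2\big\rceil,\qquad t'=t\Big(d-1,\ q(r+C),\ \frac{\zeta}{2qr}\Big),\qquad t=t'+r .$$

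Let $\Omega=\mathbf Y_{t'}+q(r+C)K_{t'}$. This convex set contains $\mathbf Y_t+CK_t$ for every outcome of the choices in the last $r$ layers. Those layers contain at most $qr$ vectors $\mathbf a$. By induction, with probability at least $1-\zeta/2$, all the corresponding directional derivatives $\partial_{\mathbf a}P$ are stable on $\Omega$. Fix choices in the first $t'$ layers for which this holds, and let

$$G=\max_{\mathbf a\in S_t}|\partial_{\mathbf a}P(\mathbf Y_{t'})|,$$

with $G=0$ if $S_t$ is empty. Integrating along a segment gives

$$|P(\mathbf z)-P(\mathbf Y_t)|\le2qCG\qquad\text{for all }\mathbf z\in\mathbf Y_t+CK_t . \tag{5}$$

If $G=0$, then $P$ is constant on this set, and hence stable.

Suppose that $G>0$. The vector attaining $G$ lies in $K_i$ for each $t'<i\le t$. Each of these $r$ layers therefore contains a vector $\mathbf b_i$ with $|\partial_{\mathbf b_i}P(\mathbf Y_{t'})|\ge G/q$. By stability, including $\mathbf b_i$ changes $P(\mathbf Y_t)$ by at least $G/(2q)$, in a direction that does not depend on the other choices.

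Fix the choices for all vectors except the $\mathbf b_i$. After complementing some of the remaining $r$ bits, $P(\mathbf Y_t)$ increases by at least $G/(2q)$ in each bit. The outcomes for which it lies in a given half-open interval of that length form an antichain. By Sperner's theorem, they have probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$. Hence

$$\Pr\big(|P(\mathbf Y_t)|<6qCG\big)\le24q^2C/\sqrt r\le\zeta/2 .$$

Outside this event, Eq. (5) shows that $P/P(\mathbf Y_t)$ takes values in $[2/3,4/3]$ on $\mathbf Y_t+CK_t$. This proves the claim.

Each step of the recursion raises $2qC/\zeta$ to at most an absolute constant power, so $t\le(2qC/\zeta)^{2^{O(d)}}$. Apply the claim to each of the $q$ polynomials, with $C=q$ and $\zeta=1/(2q)$. With probability at least $1/2$, all of them are stable on $\mathbf Y_t+qK_t$, and so have constant sign there. Take $I$ from such an outcome, $K=K_t$ and $R=qt$. □
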